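# Privatize or Retrain: The Limit of Certified Unlearning for Nonconvex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex models, one Newton step certifies many more deletions than differential privacy does. Work on deep neural networks (DNNs) has sought a comparably cheap update that needs only smoothness. We prove that no such update exists for black-box full-batch training, and we locate the exact point of failure. Consider $n$ smooth nonconvex losses in dimension $d\gtrsim1/\alpha$, and require gradient norm at most $\alpha$ after $k$ deletions. Up to logarithmic factors, the cost of unlearning jumps at $k^*=n\alpha^{3/2}/\sqrt d$. Below $k^*$, differentially private training makes deletion free. Above $k^*$, every certified method needs as many sequential rounds as retraining from scratch. The lower bound holds at every order of smoothness. It allows unlimited memory, derivatives of all orders, polynomially many parallel queries, access to every retained and deleted sample during unlearning, and $\delta$ as large as $1/2$.

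## 1. Introduction

Certified unlearning removes samples from a trained model so that the result is statistically close to a model that never saw them. Two solutions are always available. One can retrain, or one can train with differential privacy and ignore the request. The purpose of the field is to do better than both. With strong convexity this is possible: a Newton step leaves an error quadratic in the deleted fraction, and the number of certifiable deletions scales as $d^{-1/4}$ instead of $d^{-1/2}$ (Guo et al., 2020; Sekhari et al., 2021).

Zhang et al. (2024) carried the Newton update over to DNNs, assuming Lipschitz gradients and Hessians. Their error bound does not shrink with the deleted fraction, their reported budgets have $\varepsilon\ge100$, and they ask for tighter nonconvex bounds. Other nonconvex methods rewind training or fine-tune with noise (Mu & Klabjan, 2024; Chien et al., 2024; Koloskova et al., 2025). This leaves a basic question. *Does smoothness alone permit a method that is cheaper than retraining and more accurate than differential privacy?*

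We answer it negatively for trainers that make polynomially many queries to the empirical risk. Once the number of deletions exceeds what differential privacy can absorb, unlearning takes $\tilde\Omega(\alpha^{-2})$ rounds under Lipschitz gradients and $\tilde\Omega(\alpha^{-3/2})$ rounds under Lipschitz Hessians. Gradient descent and cubic regularization retrain in that many rounds. Thus the better of the two trivial solutions is optimal, up to logarithms in both the threshold and the cost.

The main difficulty is that only the final model is certified. Training passes through about $1/\alpha$ regions and learns $d$ numbers in each, but the model has only $d$ coordinates, and the unlearner may edit them. We construct a smooth landscape on which low loss can be reached only by carrying an unforgeable summary of the whole training history.

The result is a worst-case statement about black-box methods. It does not cover trainers that inspect individual samples, or methods that exploit a particular architecture. Section 4 discusses these limits.

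## 2. Certified Unlearning

***Preliminary.*** We identify a sample with its loss $\ell:\mathbb R^d\to\mathbb R$. The empirical risk $\mathcal L(\cdot,\mathcal D)$ is the average loss over a dataset $\mathcal D$. A request is a subset $\mathcal D_u\subset\mathcal D$, and $\mathcal D_r=\mathcal D\setminus\mathcal D_u$ is retained. Fix an integer $p\ge1$. Throughout, $C$ and $c$ denote positive constants that depend only on $p$, and derivatives are measured in operator norm.

**Assumption 2.1.** Every loss is infinitely differentiable, $\|\nabla^i\ell\|\le1$ for $1\le i\le p+1$, and $\ell(0)-\inf\ell\le1$.

For $p=2$, such losses satisfy both assumptions of Zhang et al. (2024).

A *query* to a function returns its value and all its derivatives at one point. The trainer $\mathcal A$ makes at most $Q$ adaptive queries to $\mathcal L(\cdot,\mathcal D)$ and may store anything. The unlearner $\mathcal U$ receives the stored state and the request. It queries at most $Q$ points in at most $R$ adaptive *rounds*, and at each point it sees the derivatives of every individual loss in $\mathcal D$. Both may be randomized, and neither has any other computational limit.

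**Definition 2.2.** Let $w^-=\mathcal U(\mathcal D,\mathcal D_u,\mathcal A(\mathcal D))$ and $w^\circ=\mathcal U(\mathcal D_r,\emptyset,\mathcal A(\mathcal D_r))$. The pair $(\mathcal A,\mathcal U)$ is an *$\alpha$-accurate $(\varepsilon,\delta)$-certified scheme* if the following hold whenever $|\mathcal D|=n$, $|\mathcal D_u|=k$ and Assumption 2.1 is satisfied.

1. $\Pr(w^-\in\mathcal T)\le e^\varepsilon\Pr(w^\circ\in\mathcal T)+\delta$ for every measurable $\mathcal T$, and likewise with $w^-$ and $w^\circ$ exchanged.
2. $\|\nabla\mathcal L(w^-,\mathcal D_r)\|\le\alpha$ with probability at least $0.9$.

The first condition is the certificate used by Sekhari et al. (2021) and Zhang et al. (2024).

***Certified Unlearning and Differential Privacy.*** Define
$$k^*=\frac{n\,\alpha^{3/2}}{\sqrt d}.$$
The two trivial solutions perform as follows. Part (a) is due to Birgin et al. (2017), and part (b) is a full-batch version of the private algorithm of Arora et al. (2023).

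**Proposition 2.3.** Let $d\ge1/\alpha\ge1$.

(a) For every $k<n$, retraining is an $\alpha$-accurate $(0,0)$-certified scheme with $Q,R=O(\alpha^{-(p+1)/p})$.

(b) If $\varepsilon\le1$, $0<\delta\le1/2$ and $k\le c\,\varepsilon k^*/\sqrt{\log(1/\delta)}$, there is an $\alpha$-accurate $(\varepsilon,\delta)$-certified scheme with $Q=O(\alpha^{-2})$ and $R=0$.

Our main result is that nothing lies between them.

**Theorem 2.4.** Let $\varepsilon\ge0$, $\delta\le1/2$ and $b=\varepsilon+\log(2Qd)$. Suppose that
$$\alpha\le\frac1{Cb^2},\qquad d\ge\frac{Cb^2}{\alpha},\qquad Cb^4k^*\le k<n .$$
Then every $\alpha$-accurate $(\varepsilon,\delta)$-certified scheme has
$$R\ \ge\ c\,(\alpha b^2)^{-(p+1)/p}.$$

All proofs are in Appendix A.

***Additional Remarks.*** The theorem already applies to $k=1$. For example, take $\alpha=n^{-1/3}$, constant $\varepsilon$ and polynomial $Q$. A single deletion then costs a full retraining, up to logarithms, once $d$ exceeds $n$ by a polylogarithmic factor. The dependence on $Q$ is also only logarithmic, so polynomial precomputation does not help.

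## 3. Methodology

***Existing Studies.*** We use four known ideas. Fingerprinting shows that an accurate estimate correlates with its data (Bun et al., 2014; Dwork et al., 2015). A designed loss can record a membership test in the last iterate, as Annamalai (2024) showed for one fixed algorithm, DP-SGD. Hidden chains force sequential queries (Carmon et al., 2020). Random labels hide the values they stand for (Shoup, 1997). Our task is to make the record binding for *every* algorithm, within one smooth function of $d$ variables that has no unintended stationary points.

In outline, the model carries a *token* with three hidden registers. The register $S$ is a score on the retained data, $V$ is a score on the full data, and $f$ is a flag. Stationarity requires a large $S$. A trainer that sees only $V$ overfits slightly, and the gap $V-S$ raises the flag. A trainer that sees only $S$ never raises it. The flag fades only as fast as the score does.

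***Parameters.*** A map is *$K$-smooth* if it is infinitely differentiable and its $i$-th derivative is bounded by $CK^i$ for $0\le i\le p+1$. It is *tame* if it is $1$-smooth. We fix the following functions.

- $\varphi$ is a smooth nondecreasing step, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\beta$ is a smooth $[0,1]$-valued bump, equal to $1$ on $[-3/4,3/4]$ and supported in $(-1,1)$. On vectors it is the product over coordinates.
- $\varsigma(t)=\log(1+e^t)$.
- $r$ is a tame vector field with $\|r\|\le1.002$, equal to $x$ for $\|x\|\le1.001$ and to $0$ for $\|x\|\ge1.002$.

Let $\eta_i=2^{-\lceil C_ib\rceil}$ for $i=1,\dots,5$. Let $J$ be the largest integer with $J^{-p}\ge C_0\alpha b^2$, and put
$$\gamma=J^{-p},\qquad m=\Big\lfloor\frac d{C_0b}\Big\rfloor,\qquad \sigma^2=\frac{C_0\gamma b}{m}.$$
The constants are chosen large in the order $C_1,\dots,C_5$, then $C_0$, then the constant $C$ of Theorem 2.4. Thus $\gamma$ and $\sigma$ lie between $1/d$ and any prescribed small constant, and $m\ge CJb$. An event is *negligible* if its probability is at most $e^{-b}/100$. The constants can make any fixed union of the bad events below negligible.

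***Smooth Encoding.*** The token operations have very large derivatives. The first lemma trades them for a logarithmic number of tame steps. Write $\mathbb T=\mathbb R/\pi\mathbb Z$.

**Lemma 3.1.** Let $K\ge2$ be a power of two. There is an *encoding of $\mathbb T^q$ at scale $K$* in dimension $D=O(q\log(qK))$. It consists of a $K$-smooth map $E:\mathbb T^q\to\mathbb R^D$, a tame cutoff $\chi:\mathbb R^D\to[0,1]$ supported in the ball of radius $1.2$, and a decoder $\mathrm{Dec}$ defined near the support of $\chi$. These satisfy:

(a) $\chi\circ E=1$ and $\mathrm{Dec}\circ E=\mathrm{id}$. For every $K$-smooth $g$, the function $\chi\cdot(g\circ\mathrm{Dec})$ is tame.

(b) Let $(E',\chi',\mathrm{Dec}')$ be a second encoding, and let $\Theta$ be a map between the tori such that $E'\circ\Theta$ is $K$-smooth. There is a tame $\Phi$ with $\chi'\circ\Phi=\chi$ everywhere and $\mathrm{Dec}'\circ\Phi=\Theta\circ\mathrm{Dec}$ where $\chi>0$. A query to $\Phi$ needs at most one query to $\Theta$.

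***Tokens.*** There are $1/\gamma$ *levels* $t$, arranged cyclically. Draw independent $\theta_t,\xi_t\sim\mathcal N(0,I_m/m)$, and set $y_t=\theta_t+\sigma\xi_t$.

Each level has one token for every name $j=(j_0,j_1,j_2,j_3)\in\mathbb Z^4$ with $\|j\|_\infty\le\eta_4^{-2}$. Each token independently receives a uniform *label* $\lambda_j\in[0,1]$ and a uniform orthonormal *frame* $U_j\in\mathbb R^{m\times J}$. Its registers are
$$S_j=\mathrm{clip}_{[-4,4]}\frac{\eta_1j_1}2,\qquad V_j=\mathrm{clip}_{[S_j-2\sigma^2,\,S_j+2\sigma^2]}\frac{\eta_1j_2}2,\qquad f_j=\mathrm{clip}_{[0,1]}\frac{\eta_1j_3}2 .$$
The instance is *valid* if all $\|\theta_t\|$ and $\|\xi_t\|$ lie in $[0.999,1.001]$ and all labels are more than $2\eta_5$ apart. Invalidity is negligible.

A *record* consists of a phase $h\in(\mathbb R/2\mathbb Z)^4$ and sixteen slots $s_e\in\mathbb T$, indexed by $e\in\{0,1\}^4$. After rescaling, it is a point of $\mathbb T^{20}$. A *lookup* of $s_e$ returns the token $j_e$ of the current level whose label is within $\eta_5$ of $s_e$, if there is one. Fix a smooth partition of unity $(\varpi_e)$ on the phases, with $\varpi_e$ supported within $\ell_\infty$-distance $3/4$ of $e$.

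Encode records at scale $1/\eta_5$, in dimension $D_0=O(b)$. A vector $A\in\mathbb R^{D_0}$ with $\mathrm{Dec}(A)=(h,s)$ gives its tokens the weights
$$\omega_e(A)=\chi(A)\,\varpi_e(h)\,\beta\big((s_e-\lambda_{j_e})/\eta_5\big).$$
The weight is zero if decoding or lookup fails. The weights are tame and nonnegative, and their sum is at most $1$.

***Token Update.*** An *action* is $u=(x,(z_e)_e)\in\mathbb R^{17m}$. Write $a=(A,u)$ and $q=D_0+17m$. With $v_0=2$ and $\varrho=C\sqrt J$, define a chain and its weighted progress:
$$G(v)=\sum_{i=1}^J\varphi(v_{i-1}-1)\,\varsigma'(v_i),\qquad \Gamma(a)=\frac1J\sum_e\omega_e(A)\,G\big(U_{j_e}^\top\,\varrho\, r(Jz_e/\varrho)\big)\in[0,1].$$
The updated registers at level $t$ are
$$\begin{aligned}
S^+&=(1-\gamma)\textstyle\sum_e\omega_eS_{j_e}+\gamma\langle\theta_t,r(x)\rangle+\gamma\Gamma,\\
V^+&=(1-\gamma)\textstyle\sum_e\omega_eV_{j_e}+\gamma\langle y_t,r(x)\rangle+\gamma\Gamma,\\
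f^+&=(1-\gamma)\textstyle\sum_e\omega_ef_{j_e}+\varphi\big(10(V^+-S^+)/\sigma^2-1\big).
\end{aligned}\tag{1}$$
These functions are constant in each of the eighteen blocks of $a$ once that block has norm above $1.2$. They therefore also define smooth functions on $\mathbb T^q$.

The new name consists of a hash of $a$ and the rounded registers. Let $\bar a\in[-1,1]^{2q}$ list all $\cos2a_i$ and $\sin2a_i$. Draw independent uniform *increments* $I_{i,l}\in\{1,\dots,1/\eta_4\}$, and set
$$\psi(a)=2\sum_{i\le2q}\ \sum_{|l|\le1/\eta_3}I_{i,l}\,\varphi(\bar a_i/\eta_3-l).$$
Let $\mathrm{st}(v)=\lfloor v\rfloor-1+\varphi((v-\lfloor v\rfloor)/\eta_2)$, a smoothed floor function. Draw independent uniform offsets $\nu_1,\nu_2,\nu_3\in[0,1]$, and put
$$h(a)=\Big(\psi(a),\ 2\,\mathrm{st}\big(\tfrac{S^+}{\eta_1}+\nu_1\big),\ 2\,\mathrm{st}\big(\tfrac{V^+}{\eta_1}+\nu_2\big),\ 2\,\mathrm{st}\big(\tfrac{f^+}{\eta_1}+\nu_3\big)\Big).$$
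The record $\mathrm{Next}(a)$ has phase $h(a)\bmod2$ and slots $s_e=\sum_{j\equiv e\ (2)}\beta(h(a)-j)\lambda_j$, using the labels of level $t+1$.

A query to $\mathrm{Next}$ at $a$ *mints* the tokens with $\|j-h(a)\|_\infty<1$. The encoding of $\mathrm{Next}(a)$ has total weight $1$, all of it on these tokens. Each of them satisfies
$$|S_j-S^+|\le2\eta_1,\qquad f_j\ge\min\{1,f^+\}-2\eta_1.\tag{2}$$

***The Landscape.*** We next turn the update rule into two functions. They will be the retained risk and the full risk.

**Lemma 3.2.** Every valid instance yields $F_S,F_V:\mathbb R^d\to\mathbb R$ with the following properties.

(a) $F_S/C$ satisfies Assumption 2.1, and $(F_V-F_S)/(\gamma\sigma+\sigma^2)$ is tame.

(b) A query at $w$ makes $O(1)$ lookups, at locations determined by $w$ alone, and at most one query to $\mathrm{Next}$. Beyond these, $F_S$ uses only $\theta$, the $S$-registers of the returned tokens, and their frames through $\Gamma$. The same holds for $F_V$ with $y$ and $V$.

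(c) If $\|\nabla F_S(w)\|\le c\gamma/b^2$, then a lookup at $w$ returns a token with $S_j\ge1.9$.

We say that $w$ *holds* the tokens returned by its lookups.

***Tracing.*** The last two lemmas show that training raises the flag and that short unlearning cannot lower it.

**Lemma 3.3.** Except on a negligible event:

(a) An algorithm that makes at most $2Q$ queries to $F_S$ outputs a point that holds only tokens with $f_j=0$.

(b) An algorithm that makes at most $Q$ queries to $F_V$ mints only tokens with $S_j-f_j\le1.5$.

**Lemma 3.4.** Suppose an algorithm makes $Q$ queries to $F_V$, and then queries both functions at $Q$ points in $R\le J/(10\gamma)$ rounds. Except on a negligible event, its output holds only tokens with $S_j-f_j\le1.7$.

## 4. Practical Consideration

***Nonconvergence.*** Theorem 2.4 assumes nothing about the quality of the trained model. The trainer may stop early, add noise, regularize, keep checkpoints, or train polynomially many spare models.

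***Newton-Type Updates.*** The single-batch update of Zhang et al. (2024) evaluates all its gradients and Hessians at the trained model, so it has $R=1$. Put
$$\alpha_0=c\,\min\Big\{\Big(\frac{k\sqrt d}{b^4n}\Big)^{2/3},\ b^{-2}\Big\}.$$
If $d\ge Cb^2/\alpha_0$, Theorem 2.4 shows that no certified scheme with $R=1$ is $\alpha_0$-accurate. In our model, therefore, no damping rule, higher-order correction or noise distribution improves on differential privacy by more than logarithmic factors.

***Sequential Unlearning.*** Serving $k$ single requests in turn is one way to serve a request of size $k$. If the final model meets Definition 2.2, the first $\lceil Cb^4k^*\rceil$ requests must together cost a retraining in the worst case, up to logarithms.

***Access to Batches.*** Suppose a fixed rule splits $\mathcal D$ into $B$ equal batches, and the trainer may query the risk of each batch. If $B$ divides $k$, Theorem 2.4 still holds: spreading the deleted samples evenly in its proof makes every batch risk equal to the full risk. The proof does not extend to per-sample access or to freshly sampled minibatches. With per-sample access, a trainer could recognize the $k$ unusual losses of our instance and discard them.

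## 5. Related Works

### 5.1 Exact Unlearning

Exact methods limit recomputation by sharding (Bourtoule et al., 2021) or by coupling stable training runs (Ullah et al., 2021). Exact unlearning is the case $\varepsilon=\delta=0$ of Definition 2.2. Theorem 2.4 therefore bounds its worst-case cost for the trainers considered here.

### 5.2 Certified Unlearning

Huang and Canonne (2023) show that unlearning reduces to differential privacy when the unlearner has no side information. We reach that conclusion for nonconvex losses with unlimited stored information and access to all the data. For strongly convex losses, Van Waerebeke et al. (2025) compare the complexity of unlearning with that of retraining, and Regehr et al. (2026) nearly determine its statistical cost. Doikov and Koloskova (2026) analyze second-order unlearning, and Radić et al. (2026) prove memory lower bounds.

For private nonconvex optimization, Arora et al. (2023) obtain the exponent $2/3$ and argue informally that it is hard to improve. Lowy et al. (2024) improve it in low dimension by an exponential search. We know of no earlier published bound that identifies the dimension-dependent threshold at which nonconvex unlearning must cost a retraining.

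Our landscape belongs to the tradition of embedding computation in continuous search problems (Rubinstein, 2016; Fearnley et al., 2021). Lemma 3.1 uses random projections of manifolds, as in Baraniuk and Wakin (2009).

## 6. Conclusion

Under smoothness alone and black-box full-batch training, certified unlearning is free up to about $n\alpha^{3/2}/\sqrt d$ deletions and costs a retraining beyond that. A stronger guarantee for DNNs must use network structure or per-sample control during training. The threshold for trainers with per-sample access is not determined here.

## A. Proofs

### A.1 Proof of Proposition 2.3

(a) Birgin et al. (2017) find an $\alpha$-stationary point in $O(\alpha^{-(p+1)/p})$ queries when the $p$-th derivative is $1$-Lipschitz and the initial gap is at most $1$. Let $\mathcal U$ run their method on $\mathcal D_r$.

(b) Write $\mathcal L=\mathcal L(\cdot,\mathcal D)$, $s=c\alpha/\sqrt d$ and $T=\lceil6/\alpha^2\rceil$. Start at $w_0=0$. For $t<T$, set
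$$g_t=\begin{cases}\nabla\mathcal L(w_t)+\mathcal N(0,s^2I)&\text{if }\lceil1/\alpha\rceil\text{ divides }t,\\ g_{t-1}+\nabla\mathcal L(w_t)-\nabla\mathcal L(w_{t-1})+\mathcal N(0,\alpha s^2I)&\text{otherwise.}\end{cases}$$
Stop if $\|g_t\|\le3\alpha/4$. Otherwise set $w_{t+1}=w_t-\frac\alpha2g_t/\|g_t\|$. The trainer outputs the last iterate, and the unlearner returns it unchanged.

Each error $g_t-\nabla\mathcal L(w_t)$ is a sum of the injected noises, with variance at most $2s^2$ per coordinate. Since $\log T=O(d)$, all errors are at most $\alpha/8$ with probability $0.9$. Every step then lowers $\mathcal L$ by at least $3\alpha^2/16$, so the algorithm stops, at a point with $\|\nabla\mathcal L\|\le7\alpha/8$.

The first two derivatives of $\mathcal L-\mathcal L(\cdot,\mathcal D_r)$ are bounded by $2k/n\le\alpha/8$. This gives accuracy. It also bounds the sensitivities of the two kinds of update by $2k/n$ and $\alpha k/n$. By Gaussian composition (Bun & Steinke, 2016), the runs on $\mathcal D$ and $\mathcal D_r$ satisfy $\rho$-concentrated differential privacy with $\rho=O(k^2d/(n^2\alpha^3))$. They are therefore $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-indistinguishable. ∎

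### A.2 Proof of Lemma 3.1

Let $\Psi(a)=\bigotimes_{i\le q}(\cos a_i,\sin a_i)^{\otimes K^2}$. In this proof, distances and derivatives refer to the rescaled variable $Ka$. Then
$$\langle\Psi(a),\Psi(a')\rangle=\prod_i\cos(a_i-a_i')^{K^2}\le e^{-\mathrm{dist}(a,a')^2/2}.$$
Along a unit direction $v$, this kernel is the characteristic function of a Rademacher sum of variance $1$. Hence $\|\partial_v^i\Psi\|^2$ is the $2i$-th moment of that sum. It equals $1$ for $i=1$ and is at most $C$ for $i\le p+3$.

Consider all vectors $\partial_v^i\Psi(a)$ with $0\le i\le p+2$, together with all differences $\Psi(a)-\Psi(a')$. This set is bounded and has $\zeta$-nets of size $(CqK/\zeta)^{2q}$. By Dudley's inequality, its Gaussian width is $O(\sqrt{q\log(qK)})$. By the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), some linear map $M$ into dimension $O(q\log(qK))$ preserves the norms of all these vectors up to any prescribed additive constant.

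Put $\tilde E=M\Psi/2$. Then $\|\tilde E\|\le1$, its derivatives up to order $p+2$ are bounded, and $\|\partial_v\tilde E\|\ge1/4$. Moreover,
$$\|\tilde E(a)-\tilde E(a')\|\ge c\min\{1,\mathrm{dist}(a,a')\}.$$
For small distances this follows from Taylor's theorem, and otherwise from the kernel bound.

Fix a small constant $r_0$, and let $A'$ be within $3r_0$ of the image of $\tilde E$. All minimizers of $\|A'-\tilde E(\cdot)\|^2$ lie in one ball of radius $Cr_0$. On that ball the Hessian is at least $(c-Cr_0)I\succ0$. So the minimizer is unique, and by the implicit function theorem its derivatives of orders $1,\dots,p+1$ are bounded.

Append one coordinate, writing $A=(A',A'')$ and $E=(\tilde E,0)$. Let $\mathrm{Dec}(A)$ be the minimizer, and let $\Delta=\|A-E(\mathrm{Dec}A)\|^2$, with $\Delta=\infty$ where $\mathrm{Dec}$ is undefined. Set $\chi=1-\varphi(\Delta/r_0^2-1)$. The chain rule gives (a).

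For (b), take a smooth nondecreasing $g\ge0$ with $g(\Delta)=\sqrt\Delta$ on $[r_0^2,2r_0^2]$ and $g$ constant beyond $3r_0^2$. Define
$$\Phi(A)=\Big(\big(1-\varphi(\Delta/r_0^2-3)\big)\,\tilde E'(\Theta(\mathrm{Dec}A)),\ g(\Delta)\Big).$$
This map is tame. If $\Delta\le2r_0^2$, then $\Phi(A)$ decodes to $\Theta(\mathrm{Dec}A)$ at squared distance $g(\Delta)^2$, so $\chi'(\Phi(A))=\chi(A)$. Otherwise both cutoffs vanish. ∎

### A.3 Proof of Lemma 3.2

**Values.** Each term of $G$ involves two adjacent coordinates. Hence $\|\nabla G\|\le C\sqrt J$, and the higher derivatives of $G$ are bounded by $C$. The first derivative of $\gamma\Gamma$ in $z_e$ is thus $O(\gamma\sqrt J)$, and for $i\ge2$ the $i$-th is $O(\gamma J^{i-1})$. Since $\gamma J^p=1$, both $S^+$ and $V^+$ are tame.

Choose $L=O(b)$ so that the encoding of $\mathrm{Next}(a)$ is $2^L$-smooth in $a$. For $1\le i\le L$, let $(E_i,\chi_i,\mathrm{Dec}_i)$ encode $\mathbb T^q$ at scale $2^i$. Define the tame functions
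$$W_0=\textstyle\sum_e\omega_eS_{j_e},\qquad W_i=\chi_i\cdot(S^+\circ\mathrm{Dec}_i).$$
Consider the list $S^+,W_1,\dots,W_L$, followed by the function $W_0$ of the next level. Each consecutive pair $(W,W')$ has a tame map $\Phi$ with
$$W'\circ\Phi\ge W-2\eta_1\quad\text{everywhere}.\tag{3}$$
For the first pair, retract each block of $a$ radially into the ball of radius $1.5$, fixing the ball of radius $1.3$ and keeping other points outside it. Then apply $E_1$. For the middle pairs, use Lemma 3.1(b) with $\Theta=\mathrm{id}$. For the last pair, use $\Theta=\mathrm{Next}$ and (2).

**Penalties.** The variable is $w=(\tau,A,B,u)$. Here $\tau\in\mathbb R$ is a clock, and the blocks $A,B$ are large enough for any of the encodings. This takes $O(b(m+b))\le d$ coordinates. Each function ignores the coordinates it does not need.

Let $N(v)=\sqrt{1+\|v\|^2}-1$ and $\rho_*=2\log(1/\eta_1)$. For a large constant $K_0$, put
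$$P_\rho(v)=K_0\big(\varsigma(N(v)-\rho)-\varsigma(-\rho)\big)\ge0.$$
The action carries the permanent penalty
$$\vartheta(\|x\|)+\frac{\gamma c_0\varrho^2}{J}\sum_eN(Jz_e/\varrho),\qquad c_0=10^{-7}\varsigma''(7)/8.$$
Here $\vartheta$ is smooth and nondecreasing, vanishes on $[0,1]$, and has slope $1$ beyond $1.001$. All penalties have bounded derivatives of orders $1,\dots,p+1$.

**Segments.** A level is a sequence of homotopies $H_\mu$, $0\le\mu\le1$. In the formulas below, $A$ denotes the block that currently carries the value. We omit the action penalty and the term $P_{\rho_*}(A)$.

Let $\Xi=\langle\theta_t,r(x)\rangle+\Gamma\in[-3,3]$ and $\kappa=10^{-3}$. The level opens with two segments that interpolate linearly through
$$-W_0,\qquad -W_0-\kappa\gamma(\Xi+3),\qquad -S^++\kappa\gamma,$$
with $P_{\rho_*}(B)$ added throughout. Call the second segment *critical*. The constant $\kappa\gamma$ is kept in all later segments.

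Each pair $(W,W')$ then contributes four segments, after which $A$ and $B$ exchange roles:

1. $-W+P_{(1-\mu)\rho_*}(B)$,
2. $-W+P_0(B-\mu\Phi)$,
3. $-(1-\mu)W-\mu W'(B)+P_0(B-\Phi)$,
4. $-W'(B)+(1-\mu)P_0(B-\Phi)+\mu P_{\rho_*}(B)$.

Lay the segments of successive levels along the whole $\tau$-axis. A segment starting at $\tau_0$ has length $\rho_*$ and uses $\mu=\varphi((\tau-\tau_0)/\rho_*)$. A level has length $O(b^2)$. Finally subtract $\zeta\tau$, where $\zeta\ge c\gamma/b^2$ is $\kappa\gamma$ divided by the length of a level. This cancels the accumulated constants. The result is $F_S$, which is smooth and periodic in $\tau$.

Define $F_V$ with the same maps and penalties, using $V$ and $y$ in the values.

**Parts (a) and (b).** The values are tame, and $|P_{\rho_*}(B)-P_0(B-\Phi)|\le C\rho_*$. Each $\mu$-derivative costs at most a factor $C\rho_*$, which the segment length cancels. So the derivatives of $F_S$ of orders $1,\dots,p+1$ are bounded. Also $F_S\ge-C$ and $F_S(0)\le C$.

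The difference $F_V-F_S$ is linear in the differences of the values. These are built from $V_j-S_j=O(\sigma^2)$ and $\gamma\sigma\langle\xi_t,r(x)\rangle$. This proves (a). Part (b) holds by construction, since the encodings are fixed.

**Part (c), noncritical segments.** We claim that every noncritical segment satisfies
$$\partial_\mu H\le C\rho_*(\|g\|+\eta_1),\qquad g=\nabla_BH.\tag{4}$$

- In the opening segment, $\partial_\mu H\le0$.
- In segment 1, $\log\varsigma'$ is $1$-Lipschitz, so $\varsigma'(N-\rho)-\varsigma'(-\rho)\le\varsigma'(N-\rho)\min\{1,N\}$. Also $\min\{1,N\}\le2\|\nabla N\|$. Hence $\partial_\mu H\le2\rho_*\|g\|$.
- In segment 2, $\partial_\mu H=-\langle g,\Phi\rangle$.
- In segment 3, $\partial_\mu H=W-W'(B)$ is bounded, so we may assume $\|g\|\le1$. Put $v=B-\Phi$. For large $K_0$ we then have $\|v\|\le1$, and so
$$\mu\langle\nabla W'(B),v\rangle\ge K_0\|v\|^2/3-\|g\|\|v\|.$$
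If $\|v\|>\|g\|$, then $\langle\nabla W'(B),v\rangle\ge(K_0/3-1)\|v\|^2$, and Taylor's theorem gives $W'(B)\ge W'(\Phi)$. Otherwise $W'(B)\ge W'(\Phi)-C\|g\|$. Now apply (3).
- In segment 4, $\partial_\mu H=P_{\rho_*}(B)-P_0(B-\Phi)$. If $N(B)\le\rho_*/2$, this is at most $K_0\eta_1$. Otherwise it is negative, because $P_0(B-\Phi)\ge K_0(N(B)-C)$ and $P_{\rho_*}(B)\le K_0(1+(N(B)-\rho_*)_+)$.

By (4), $\partial_\tau F_S\le C(\|\nabla F_S\|+\eta_1)-\zeta$ on these segments. Hence $\|\nabla F_S\|\ge c\zeta$ there.

**Part (c), the critical segment.** A point as in (c) therefore lies in a critical segment. It has $\partial_\mu H>0$, since otherwise $\partial_\tau F_S\le-\zeta$. This means
$$W_0>(1-\kappa)\Xi-4\kappa.\tag{5}$$
In this segment $\Xi$ has coefficient $-\gamma\bar\mu$ for some $\bar\mu\in[\kappa,1]$. We use stationarity in the action to bound $\Xi$ from below.

If $\|x\|\ge1.001$, then $\|\nabla_xF_S\|\ge1-C\gamma$, which is impossible. So $\nabla\vartheta(\|x\|)$ is within $c\gamma$ of $\gamma\bar\mu\theta_t$. Hence $\|x\|\ge1$ and $x$ is nearly parallel to $\theta_t$, which gives $\langle\theta_t,r(x)\rangle\ge0.99$.

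If $\|Jz_e\|\ge\varrho$, then $\|\nabla_{z_e}F_S\|\ge\gamma(c_0\varrho/\sqrt2-C\sqrt J)\ge\gamma$, by the choice of the constant in $\varrho$. So $\|Jz_e\|<\varrho$.

Suppose $\omega_e\ge10^{-4}$, and put $v=U_{j_e}^\top Jz_e$. If $i$ is the first index with $v_i<7$, then $\partial_iG\ge\varsigma''(v_i)$. The derivative of $F_S$ along the $i$-th column of $U_{j_e}$ is then at most
$$\gamma\Big(-10^{-7}\varsigma''(v_i)+\frac{c_0v_i}{\sqrt{1+\|Jz_e\|^2/\varrho^2}}\Big)\le-\frac{\gamma c_0}{\sqrt2}.$$
The inequality is checked separately for $v_i\le-1$ and for $-1<v_i<7$. It contradicts stationarity. So all $v_i\ge7$, and $G(v)\ge0.999J$.

With $\omega=\sum_e\omega_e\le1$, we obtain $\Xi\ge0.988(1+\omega)$. By (5),
$$\textstyle\sum_e\omega_eS_{j_e}>0.98(1+\omega)\ge1.96\,\omega.$$
Some returned token therefore has $S_j\ge1.9$. ∎

### A.4 Proof of Lemma 3.3

Count the output as one more query.

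**Unforgeability.** Draw a sequence of independent labels and frames. Give the next unused pair to each newly minted token, and distribute the rest at the end. Let lookups see only minted tokens. This generates the correct distribution of instances. The run agrees with the true run unless a lookup falls within $\eta_5$ of a label that was unused when the query was chosen. Such labels are independent of the query. So this *forgery* event has probability $O(Q\eta_5\eta_4^{-8}/\gamma)$, which is negligible.

**An ideal run.** In part (a), call $S$ and $\theta$ *visible*. In part (b), call $V$ and $y$ visible. The other two registers are *hidden*.

A mint at $a$ *reveals* the increments $I_{i,l}$ with $0<\bar a_i/\eta_3-l<1$, at most one for each $i$. These determine $\psi(a)\bmod2$ and all derivatives of $\psi$ at $a$. Two mints at $a,a'$ are *linked* if, by the later of them, every increment with a nonzero coefficient in $\psi(a)-\psi(a')$ has been revealed. Linked inputs satisfy $\|\bar a-\bar a'\|_\infty=O(Q\eta_3)$.

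The *ideal run* differs from the run above in three ways.

- Hidden coordinates of $h$ are reported as locally constant and even.
- A minted token is identified with an earlier token of its level exactly when the two mints are linked and the names agree in $j_0$ and in the visible coordinate.
- $S$ and $V$ are not clipped. Hidden registers are computed on the side from (1), with the exact floor in place of $\mathrm{st}$.

The algorithm's view in this run is a function of its coins, the visible vectors and offset, the revealed increments, and the used labels and frames. Invalidity and forgery remain negligible. We bound three more bad events in the ideal run.

*Hash collisions.* For unlinked mints, $\psi(a)-\psi(a')$ contains an unrevealed increment with coefficient $\pm2$. That increment is uniform given the past. So the probability that some unlinked pair has $|\psi(a)-\psi(a')|<2$ is $O(Q^2\eta_4)$.

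*Rounding boundaries.* Fix a hidden register, and fix all randomness except its offset $\nu$. The weights in (1) are nonnegative and do not depend on $\nu$. At any mint, the updated value $Y^+$ of this register is therefore nondecreasing in $\nu$. The factor $1-\gamma$ bounds its total increase by $2\eta_1/\gamma$. So $Y^+/\eta_1+\nu$ increases with slope at least $1$ over a range of length at most $3/\gamma$. The probability that it lies within $2\eta_2$ of an integer at some mint is $O(Q\eta_2/\gamma)$.

*Gaussian deviations.* Assign to each mint a vector $X\in(\mathbb R^m)^{1/\gamma}$, namely $(1-\gamma)\sum_e\omega_eX_{j_e}$ with $\gamma r(x)$ added to block $t$. A token keeps the vector of its first mint. Each block is updated once every $1/\gamma$ levels. So each block has norm at most $2\gamma$, the block norms sum to at most $1.002$, and $\|X\|^2\le4\gamma$. By induction, for some $Z\in[0,1]$,
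$$S^+=\langle\theta,X\rangle+Z+O(\eta_1/\gamma),\qquad V^+=\langle y,X\rangle+Z+O(\eta_1/\gamma).\tag{6}$$

In part (a), put $\xi'=\xi$. In part (b), put $\xi'=\xi-\sigma y/(1+\sigma^2)$. In both cases $\xi'$ is a centered Gaussian, independent of the view, with covariance at most $I/m$. Thus $\langle\xi',X\rangle$ has conditional variance at most $4\sigma^2/(C_0b)$. Except on a negligible event, it is at most $\sigma/100$ in absolute value at every mint. Then
$$\frac{V^+-S^+}{\sigma^2}=\begin{cases}0\pm0.02&\text{in part (a)},\\ \langle y,X\rangle/(1+\sigma^2)\pm0.02&\text{in part (b)}.\end{cases}\tag{7}$$

**The runs agree.** Suppose no bad event occurs, and argue by induction on the queries. By (6) and (7), the clips on $S$ and $V$ are inactive. No rounding boundary is approached, so the hidden coordinates of $h$ are indeed locally constant and even.

If two true names coincide, their hashes differ by less than $2$. The mints are then linked, and the ideal run identifies the tokens. Conversely, suppose the ideal run identifies two tokens. Their inputs are within $O(\sqrt q\,Q\eta_3)$ of each other, and the functions in (1) are $O(\sigma^{-2})$-Lipschitz on any valid instance. So the hidden values differ by less than $\eta_1\eta_2$ and round to the same integers. The true names therefore coincide.

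**Conclusion.** In part (a), the step $\varphi$ in (1) always vanishes, by (7). By induction every minted token has $f_j=0$, and the output holds only minted tokens.

In part (b), (6) gives $S_j\le2.01$. If $S_j\ge1.5$, then (6) and (7) give $\langle y,X\rangle\ge0.48$ at the first mint of $j$. By (7) the step equals $1$, and by (2) we have $f_j\ge1-2\eta_1$. In either case $S_j-f_j\le1.5$. ∎

### A.5 Proof of Lemma 3.4

Forgery is negligible, as in Appendix A.4. Let $T(j)$ be the round in which token $j$ is first minted, with $T(j)=0$ for the first phase.

**Chains are sequential.** Consider a modified run. In round $T$, it truncates the chain of each token with $T(j)\ge1$ to its first $T-T(j)$ terms. The queries of round $T$ then depend only on the first $T-T(j)-1$ columns of $U_j$. Each later column is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. Its inner product with $\varrho\,r(Jz_e/\varrho)$ exceeds $1$ with probability at most $e^{-cm/J}$.

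Since $m\ge CJb$, the event that this ever happens is negligible. Outside that event, the omitted terms vanish together with all their derivatives, so the modified run is the true run. In particular, a token with $T(j)\ge1$ has $G\le T-T(j)$ whenever it is used in round $T$.

**The flag persists.** Put $\mathcal E_j=(S_j-f_j-1.5)_+$. By Lemma 3.3(b), $\mathcal E_j=0$ when $T(j)=0$. For a later token, (1) and (2) give
$$S_j-f_j\le(1-\gamma)\sum_e\omega_e(S_{j_e}-f_{j_e})+1.01\gamma+\frac\gamma J\sum_e\omega_eG_e+4\eta_1,$$
where $G_e$ is the chain value in slot $e$. Since $4\eta_1\le0.49\gamma$, it follows that
$$\mathcal E_j\le\max_e\big(\mathcal E_{j_e}+\gamma G_e/J\big),$$
with an empty maximum read as $0$. Here $G_e\le J$ if $T(j_e)=0$, and $G_e\le T(j)-T(j_e)$ otherwise. Induction gives
$$\mathcal E_j\le\gamma\,(1+T(j)/J)\le\gamma+0.1\le0.2.$$
The output holds only minted tokens, which proves the claim. ∎

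### A.6 Proof of Theorem 2.4

Since $d\ge1/\alpha$, the parameters satisfy
$$\gamma\sigma+\sigma^2=O\big(b^4\alpha^{3/2}/\sqrt d\big)\le k/n.$$
For a valid instance and a large constant $C'$, define
$$\ell_r=\frac{F_S}{C'},\qquad \ell_u=\frac1{C'}\Big(F_S+\frac nk\,(F_V-F_S)\Big).$$
By Lemma 3.2(a), both losses satisfy Assumption 2.1, with $C'$ independent of $C_0$. Let $\mathcal D_r$ consist of $n-k$ copies of $\ell_r$, and let $\mathcal D_u$ consist of $k$ copies of $\ell_u$. Then
$$\mathcal L(\cdot,\mathcal D)=F_V/C',\qquad \mathcal L(\cdot,\mathcal D_r)=F_S/C'.$$
Let $\mathcal T$ be the set of points that hold a token with $f_j\ge0.2$. It depends only on the instance.

Suppose that $R\le J/(10\gamma)$. If $w^-$ is accurate, then $\|\nabla F_S(w^-)\|\le C'\alpha\le C'\gamma/(C_0b^2)$. By Lemma 3.2(c), it holds a token with $S_j\ge1.9$. By Lemma 3.4, this token has $f_j\ge0.2$, except on a negligible event. Averaging over the instance gives
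$$\Pr(\text{valid and }w^-\in\mathcal T)\ge0.88.$$

The run that produces $w^\circ$ makes at most $2Q$ queries, all of them to $F_S$. By Lemma 3.3(a),
$$\Pr(\text{valid and }w^\circ\in\mathcal T)\le e^{-b}/100.$$

The certificate holds for each valid instance. Averaging it gives $0.88\le e^{\varepsilon-b}/100+\delta\le0.51$, a contradiction. Hence
$$R>\frac{J}{10\gamma}=\frac{\gamma^{-(p+1)/p}}{10}\ge c\,(\alpha b^2)^{-(p+1)/p}.\qquad∎$$
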